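# Every finite game is a menu auction with two-dimensional private information

Claude

*Autonomous unpublished manuscript*

This note studies the equilibria of the following menu auction (M). An agent chooses from a finite set $A$ of actions, which have distinct characteristics $g_a\in\mathbb R^d$. His type $\theta\in\mathbb R^d$ is private and has density $f$. Each of $n\ge2$ principals simultaneously offers a tariff $t_i\in\mathbb R_+^A$. The agent's choice and principal $i$'s payoff are

$$a(\theta,t)\in\arg\max_{a\in A}\ \theta\cdot g_a+S_0(a)+\sum_i t_i(a),$$
$$\pi_i(t)=\int\big(S_i(a(\theta,t))-t_i(a(\theta,t))\big)f(\theta)\,d\theta .$$

Ties have probability zero. A probability measure $\mu$ on tariff profiles is a **correlated equilibrium** if no principal gains by replacing her tariff $t_i$ with a measurable function of $t_i$. Such a $\mu$ is a **Nash equilibrium** if it is a product measure, and it is **pure** if it is a point mass.

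The game looks very special. Rivals matter only through the sum of their tariffs, payoffs are linear in money, and no principal cares directly about $\theta$. With complete information or a scalar type, these features give equilibria a great deal of structure. We ask how much of it remains when the type has two dimensions.

We use two assumptions on a density $f$ on $\mathbb R^2$.

(A1) $f$ is positive and Lipschitz on some open disc.

(A2) For some constant $C$, every strip of width $\delta$ has probability at most $C\delta$.

Every log-concave density satisfies both, including every Gaussian density and the uniform density on a convex body. The density is given in advance and is not part of the construction.

**Theorem 1.** *Let $d=2$, let $f$ satisfy (A1) and (A2), and let $E_1,\dots,E_n$ be nonempty finite sets. There exist an agent $(A,g,S_0)$ and one-to-one maps $\tau_i:E_i\to\mathbb R_+^A$ with the following property. For every game $\Gamma$ with strategy sets $E_i$ and payoffs $u_i:\prod_jE_j\to[0,1]$, there are gross payoffs $S_i$, each an affine function of $u_i$ alone, such that:*

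1. *$\pi_i(\tau(s))=u_i(s)$ for every $i$ and every strategy profile $s$;*
2. *$\mu$ is a correlated equilibrium of (M) if and only if it is the image under $\tau$ of a correlated equilibrium of $\Gamma$. The same is therefore true of Nash equilibria and of pure equilibria.*

*Moreover, the dimension cannot be lowered. If $d=1$ and $\theta$ is uniform on $[0,1]$, there is a two-player game for which no auction (M) and maps $\tau_i$ satisfy (1) and (2).*

**Remarks:**

- Our starting point is Martimort and Stole (2014, 2022). Extending Jullien (2000), they give necessary and sufficient conditions for the control problem of a principal who faces a scalar type and upper semicontinuous rival menus. With these tools, Martimort and Stole (2025) show that equilibrium allocations solve an aggregate virtual-surplus program, and they construct an equilibrium under further conditions. That work carries the complete-information theory of Bernheim and Whinston (1986) over to private information. Related characterizations appear in Martimort, Semenov and Stole (2018) and Feng (2026). Theorem 1 marks a limit to this program. For any one density satisfying (A1) and (A2), a restriction on equilibrium probabilities and principals' payoffs that holds in all menu auctions must hold in all finite games.

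- The representation is exact. The players are the same, the dimension does not grow with their number, all nonnegative tariffs are allowed, and no refinement is used. The result resembles the Sonnenschein–Mantel–Debreu theorem for excess demand (Debreu 1974). It extends to $d>2$ whenever some two-dimensional marginal satisfies (A1) and (A2), by setting the remaining characteristics to zero. This covers all log-concave densities.

- Log-concavity gives single-product firms a pure price equilibrium in any dimension (Caplin and Nalebuff 1991). Failures of pure equilibrium with finitely many types are familiar (for example, Caragiannis et al. 2015), and Carmona and Fajardo (2009) prove existence for common agency in mixed strategies. Theorem 1 allows the whole equilibrium set to be prescribed. For instance, Vigeral and Viossat (2016) show that every nonempty compact semi-algebraic subset of $[0,1]^k$ is the projection, on the first $k$ players, of the Nash equilibria of a game with two strategies per player. The same sets therefore arise in menu auctions with a standard bivariate normal type.

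- Several ideas in the proof are borrowed. Incentives that make players perform arithmetic appear in Bubelis (1979) and Daskalakis, Goldberg and Papadimitriou (2009). Uncertainty determines how a joint payment is divided, as in Nash (1953). Step 5 is the monotonicity argument of Rosen (1965), which Ui (2008) applied to correlated equilibria. The scalar case uses the demand-profile variables of Wilson (1993).

- The theorem relies on the freedom to choose the finite action set and the payoffs. It says nothing about concave payoffs on a convex action set, and we give no bound on the number of actions.

**Proof of Theorem 1:**

**Overview.** A few *inner* actions are chosen by types near one point of the plane. Many *outer* actions are chosen on long wedges around that point. A bid on an outer action must be paid to so many types that it is never worthwhile. Gross payoffs on the outer actions can then be used to shape the incentives to bid on inner actions.

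Each principal encodes her strategy in her bid on a private inner action. Our planar construction only lets neighboring actions interact, so we induce the principals to copy their bids onto a chain of shared actions. The total bid on the last of these identifies the whole strategy profile. For necessity we show that no other tariffs occur in any equilibrium. Sufficiency follows from the same argument.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The Lipschitz norm of a function is its supremum norm plus its Lipschitz constant.

**Planar geometry.** The **working actions** are $a_1,\dots,a_n$ and $b_2,\dots,b_n$, and we put $b_1=a_1$. Each working action $a$ has its own **reference action** $\bar a$. Working and reference actions form the set $I$ of inner actions. Two inner actions are **linked** if they form a pair $\{a,\bar a\}$ or lie in one of the triples $\{b_{k-1},a_k,b_k\}$, $2\le k\le n$.

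An inner action gives the agent utility $\ell_a(\theta)=\beta_a+g_a\cdot\theta$, with $\beta_a>0$ and $|g_a|<1$. For now, suppose that his only alternative gives utility $|\theta|$. The **cell** of $a$ is the closed convex set of types for whom $a$ is optimal. In the direction $\omega(\varphi)=(\cos\varphi,\sin\varphi)$, the ellipse $\ell_a(\theta)=|\theta|$ has radius

$$r_a(\varphi)=\frac{\beta_a}{1-g_a\cdot\omega(\varphi)}.$$

We call $a$ **exposed** at $\varphi$ if $r_a(\varphi)$ exceeds all other radii. We call $\varphi$ a **junction** of $a$ and $a'$ if their radii are equal there, exceed all others, and have different derivatives.

**Lemma 1.** *The functions $\ell_a$ can be chosen so that:*

*(a) every inner action is exposed somewhere, every linked pair has a junction, and some action is exposed in every direction that is not a junction;*

*(b) the cells of two actions that are not linked are disjoint;*

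*(c) no three slopes $g_a$ are collinear, and no line $\ell_a=\ell_{a'}$ is tangent to the ellipse $\ell_a=|\theta|$.*

**Proof of Lemma 1:** Start with $b_n$ alone and $\ell_{b_n}\equiv1$, and insert actions one at a time. Let $U$ be the current maximal utility. Let $\varphi^*$ be either a junction of $a$ and $a'$, or a direction in which $a=a'$ is exposed. Put $\theta^*=r_a(\varphi^*)\omega(\varphi^*)$ and give the new action the utility

$$\ell(\theta)=\tfrac13\big(\ell_a(\theta)+\ell_{a'}(\theta)+\omega(\varphi^*)\cdot\theta\big)+\delta .$$

Its intercept is positive and its slope has norm below one. When $\delta=0$, the function $U-\ell$ is nonnegative, vanishes only at $\theta^*$, and tends to infinity with $|\theta|$. For small $\delta>0$, the new cell is thus a small neighborhood of $\theta^*$ and meets only the cells of $a$ and $a'$.

The new radius $r$ exceeds the old maximum at $\varphi^*$ and is below it outside a small arc. The function $1/r-1/r_a$ is a constant plus a sinusoid and takes both signs. It therefore has exactly two zeros, both simple. It changes sign along a side of the arc on which $a$ was exposed, so exactly one zero lies on that side. The same holds for $a'$ on the other side. The insertion thus creates one junction with $a$ and one with $a'$, and preserves all old junctions other than $\varphi^*$.

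For $k=n,\dots,2$, insert $b_{k-1}$ where $b_k$ is exposed, and then insert $a_k$ at one of the two junctions just created. Finally, insert each $\bar a$ where $a$ is exposed. This gives (a) and (b), which persist under small perturbations. Property (c) is generic, since tangency means that $1/r_a-1/r_{a'}$ has exactly one zero. $\square$

Write the total bid on an inner action as $\beta_aX_a$. Inner actions are then chosen up to the radius $R(\varphi,X)=\max_a(1+X_a)r_a(\varphi)$. For a continuous **weight** $\sigma$ on the circle, the weighted area of this region is

$$G_\sigma(X)=\tfrac12\int\sigma(\varphi)R(\varphi,X)^2\,d\varphi .$$

Let $N=[-\delta_0,\delta_0]^I$, where $\delta_0\le\frac12$ is small enough for the next two lemmas.

**Lemma 2.** *There are constants $v_0,C>0$ such that:*

*(a) for each $a\in I$, some weight $\sigma\le0$ gives $G_\sigma(X)=-(1+X_a)^2$ on $N$;*

*(b) for linked $a,a'$ and smooth $\kappa$ with compact support in $(-v_0,v_0)$, some weight $\sigma$, linear in $\kappa$, gives*

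$$G_\sigma(X)=(1+X_{a'})^2\,\kappa\Big(\frac{X_a-X_{a'}}{1+X_{a'}}\Big)\quad\text{on }N,$$
$$|G_\sigma(X)|\le C\sup|\kappa|\,(1+\|X\|)^2\quad\text{for all }X\ge0 .$$

**Proof of Lemma 2:** For (a), support $\sigma$ on a closed arc where $a$ is exposed, and normalize.

For (b), take a small arc around a junction of $a$ and $a'$. For $X\in N$, only these two actions can attain the maximum in $R$ on this arc. The ratio $y=r_{a'}^2/r_a^2$ is a coordinate on the arc and equals $1$ at the junction. Put $k(y)=\kappa(\sqrt y-1)$, which has compact support in the range of $y$ when $v_0$ is small. Let $\sigma=2k''(y)\,|dy/d\varphi|/r_a^2$ on the arc and $\sigma=0$ elsewhere. Then

$$G_\sigma(X)=\int k''(y)\,\Xi(y)\,dy,\qquad \Xi=R^2/r_a^2 .$$

For $X\in N$ we have $\Xi(y)=(1+X_{a'})^2\max\{q,y\}$, where $q=(1+X_a)^2/(1+X_{a'})^2$. Two integrations by parts give the formula.

For any $X\ge0$, the function $\Xi$ is a maximum of smooth functions whose $C^2$ norms are $O((1+\|X\|)^2)$. Adding a quadratic of that size makes it convex. Hence $\Xi''$ is a measure with total variation $O((1+\|X\|)^2)$, and the same integrations give the bound. $\square$

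**The agent.** Fix $\theta_0$ in the disc of (A1). Write the type as $\theta_0+\varepsilon\theta$, absorb $\theta_0\cdot g_a$ into $S_0(a)$, and measure money in units of $\varepsilon$. Up to a common positive factor in the principals' payoffs, this replaces $f$ with

$$f_\varepsilon(\theta)=f(\theta_0+\varepsilon\theta)/f(\theta_0).$$

As $\varepsilon\to0$, this density tends to $1$ in Lipschitz norm on bounded sets. It lies in $[\frac12,2]$ on a disc with radius of order $1/\varepsilon$, and it gives a strip of width $\delta$ mass $O(\delta/\varepsilon)$.

It suffices to obtain part (1) up to a common positive factor and additive constants. The factor is removed by scaling $g$, $S_0$, the $S_i$ and the tariffs together. The constants are removed by shifting the $S_i$.

The set $A$ consists of $I$ and $m$ outer actions, the $j$th of which gives utility $\omega(2\pi j/m)\cdot\theta$. The best outer action gives $|\theta|h_m(\varphi)$, where $h_m(\varphi)$ is the cosine of the distance from $\varphi$ to the nearest angle $2\pi j/m$. Thus $h_m\to1$ in Lipschitz norm, and the radii $\hat r_a=\beta_a/(h_m-g_a\cdot\omega)$ converge to $r_a$ in that norm.

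Let $\hat R=\max_a(1+X_a)\hat r_a$, and let $\sigma_m(\varphi)$ be the value of $\sigma$ at the nearest angle $2\pi j/m$. Define

$$\hat G_\sigma(X)=\int\sigma_m(\varphi)\int_0^{\hat R(\varphi,X)}f_\varepsilon(r\omega)\,r\,dr\,d\varphi,$$
$$W(X)=\int\Big(\max_{a\in I}(\ell_a+\beta_aX_a)-|\theta|h_m\Big)^+f_\varepsilon\,d\theta .$$

The function $W$ is convex, and $\partial_aW=\beta_aV_a$, where $V_a$ is the mass of types who choose $a$.

Principal $i$ will be assigned a weight $\sigma_i$. Her gross payoff is $K$ on every inner action and $K-\sigma_i(2\pi j/m)$ on the $j$th outer action. We take $K\ge\sup|\sigma_i|$ and $K\ge\max_a\beta_a$, so that $0\le S_i\le2K$. If nobody bids on outer actions, and $t_i(a)=\beta_ax_i(a)$ on $I$, then

$$\pi_i=\text{constant}+\hat G_{\sigma_i}(X)-x_i\cdot\nabla W(X),\qquad X=\sum_jx_j. \tag{3}$$

**Lemma 3.** *The following hold as $m\to\infty$ and $\varepsilon\to0$, with constants $c,C>0$ that depend only on the functions $\ell_a$ and on $\delta_0$.*

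*(a) For each weight $\sigma$, we have $\hat G_\sigma\to G_\sigma$ uniformly on bounded sets of $X\ge0$, and $\nabla\hat G_\sigma\to\nabla G_\sigma$ in Lipschitz norm on $N$.*

*(b) On $N$ we have $c\le\partial_aW\le C$. The Hessian $\nabla^2W$ has eigenvalues at least $c$ and Lipschitz norm at most $C$.*

*(c) On $N$, the derivatives $\partial_aW$ and $\partial_a\hat G_\sigma$ depend only on $X_a$ and the coordinates linked to $a$.*

*(d) On any given bounded set of $X\ge0$, eventually $\sum_a\partial_aW(X)\le C(1+\|X\|)^2$, and*
$$X\cdot\nabla W(X)\ge c(1+\|X\|)^2\quad\text{whenever }\|X\|\ge\delta_0 .$$

**Proof of Lemma 3:** (a) Uniform convergence is immediate. On $N$,

$$\partial_a\hat G_\sigma(X)=\int\sigma_m\,f_\varepsilon\big((1+X_a)\hat r_a\omega\big)(1+X_a)\hat r_a^{\,2}\,d\varphi, \tag{4}$$

where the integral is over the directions in which $a$ attains $\hat R$. By Lemma 1(a), these directions form finitely many arcs.

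Each endpoint solves $(1+X_a)\hat r_a=(1+X_{a'})\hat r_{a'}$ near a junction. The difference of the two sides converges, in Lipschitz norm in $(\varphi,X)$, to a smooth function with nonzero $\varphi$-derivative. The solution is therefore locally unique. Taking increments in the equation shows that it converges in Lipschitz norm as a function of $X$.

The integrand of (4) converges uniformly to a continuous limit. Its difference from that limit has a Lipschitz constant in $X$ that tends to zero, uniformly in $\varphi$. A small increment of (4) is the integral of the increment of the integrand, plus the integrals over the short arcs swept by the endpoints. In both parts the difference quotients converge uniformly, which proves (a).

(b) The bounds on $\partial_aW$ hold because every cell is bounded and has nonempty interior. Write $T_a=\beta_aX_a$. For $a\ne a'$,

$$\frac{\partial V_a}{\partial T_{a'}}=-\frac1{|g_a-g_{a'}|}\int_{\text{common edge}}f_\varepsilon .$$

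The common edge is a possibly empty interval of the line on which $a$ and $a'$ tie. By Lemma 1(c), each other inner action restricts it to a half-line whose endpoint is affine in $X$.

The outer actions restrict it to the set where the concave function $\ell_a+T_a-|\theta|h_m$ is nonnegative. Since tangency is excluded, this function is either negative on the whole line for all $X\in N$, or has a maximum that is positive and bounded away from zero. In the second case its zeros are bounded, so concavity bounds its slopes at the zeros away from zero. The zeros are thus uniformly Lipschitz in $X$. Hence the displayed derivative has bounded Lipschitz norm.

Next, $\sum_aV_a=\hat G_1$, where the weight is $\sigma\equiv1$. Together with (a), this bounds the Lipschitz norms of the diagonal entries. The symmetric matrix $(\partial V_a/\partial T_{a'})$ has nonpositive off-diagonal entries. Its row sums are $\partial\hat G_1/\partial T_a$, which are bounded away from zero by (4). It is therefore uniformly positive definite.

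(c) By Lemma 1(b), an action not linked to $a$ is strictly inferior throughout the cell of $a$, for $X\in N$ and large $m$. The cell is convex and nonempty, so it does not depend on the bid on such an action. Both $V_a$ and (4) are determined by the cell and $X_a$.

(d) The first bound holds because $\hat R=O(1+\|X\|)$. Convexity gives

$$X\cdot\nabla W(X)\ge W(X)-W(0)\ge X\cdot\nabla W(0).$$

Also $W(X)\ge\frac12\int(\beta_a(1+X_a)-2|\theta|)^+d\theta$ for each $a$, which is of order $(1+X_a)^3$. The linear bound handles bounded $\|X\|\ge\delta_0$, and the cubic bound handles large $\|X\|$. $\square$

**The principals.** Let $I_i=\{a_i,b_i,\dots,b_n\}$ be the set of actions on which principal $i$ is meant to bid. Define the successor of a working action by $a_k^+=b_{k-1}^+=b_k$ for $2\le k\le n$, and $b_n^+=\bar b_n$. Let $v_i\in\mathbb R^I$ vanish outside $I_i$, with $v_i(a_i)=1$ and $v_i(a^+)=v_i(a)/2$ for $a\in I_i\setminus\{b_n\}$.

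Choose numbers $p_i(s_i)\in(0,1)$, one for each player and strategy, that are linearly independent over the rationals. For a small $\eta>0$, write inner bids as $x_i=\eta z_i$, and put $Z=\sum_iz_i$. The **canonical tariff** $\tau_i(s_i)$ has no outer bids and has

$$z_i=z_i^s\equiv p_i(s_i)v_i .$$

The canonical totals $Z^s$ lie in $[0,1]^I$ and are zeros of

$$Q(Z)=\sum_{k=2}^n\big(2Z_{b_k}-Z_{b_{k-1}}-Z_{a_k}\big)^2 .$$

If $a^+=b_k$, then $Z^s_a-Z^s_{a^+}$ is a combination of $p_1(s_1),\dots,p_k(s_k)$ with nonzero rational coefficients. It therefore determines $s_1,\dots,s_k$. For $a=b_n$ it determines all of $s$. Consequently:

$(*)$ For $a\in I_i$, the number $Z^s_a-Z^s_{a^+}$ determines $s_i$, the total $Z_a^s$, and the totals on all actions linked to $a$.

Put $w=\nabla W(0)$, $H=\nabla^2W(0)$ and $\gamma_{ij}=\sum_{a\in I_i}w_av_j(a)\ge0$. These are bounded by Lemma 3(b). Fix a smooth, bounded, nondecreasing function $\psi$ that is concave on $[0,\infty)$ and equals the identity on $[0,1]$. Fix also a smooth cutoff $\zeta$ that has compact support in $(-v_0,v_0)$ and equals one near zero.

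A **ridge sum** is a finite sum of terms $\chi(Z_a-Z_{a'})$, with $a,a'$ linked and $\chi$ smooth and bounded. Given a ridge sum $F_i$, let $\sigma_i$ be the sum of the following weights.

(i) For each $a\in I_i$, take $w_a$ times the weight of Lemma 2(b) for the pair $(a,\bar a)$ and $\kappa(v)=\eta\psi(v/\eta)\zeta(v)$. This reimburses the first-order cost of bids in $I_i$.

(ii) For each term of $F_i$, take the weight of Lemma 2(b) for $\kappa(v)=\eta^2\chi(v/\eta)\zeta(v)$.

(iii) For each $j\ne i$, take $\gamma_{ij}/2$ times the weight of Lemma 2(a) for $a_j$.

Part (iii) is nonpositive, so its contribution to (3) is nonincreasing in $X$ everywhere. By Lemmas 2(b) and 3(a), the contribution of parts (i) and (ii) is at most

$$C_*\eta(1+\|X\|)^2 \tag{5}$$

in absolute value. This holds on any given bounded set of $X\ge0$, once $\eta$ is small, and then $m$ is large and $\varepsilon$ is small. The constant $C_*$ does not depend on $F_i$, because part (ii) is of order $\eta^2$.

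Put $C_0=1+8C_*/c$, with $c$ from Lemma 3. Let $\mathcal B$ be the box of profiles $z\ge0$ with $\|z_j\|\le C_0$ for all $j$. We now set

$$F_i(Z)=-MQ(Z)+\Lambda\Phi_i(Z_{a_i}-Z_{\bar a_i})+Y_i(Z)\quad\text{on }\mathcal B,$$

where $M$ and $\Lambda$ are large constants. The three terms are as follows.

- The function $Q$ agrees on $\mathcal B$ with a ridge sum, because
$$(2x-y-y')^2=2(x-y)^2+2(x-y')^2-(y-y')^2 .$$

- Choose $\delta_1>0$ so that the closed intervals of radius $\delta_1$ around the numbers $p_i(s_i)$ are disjoint. The smooth bounded function $\Phi_i(v)$ equals $-(v-p_i(s_i))^2$ on each of player $i$'s intervals and is at most $-\delta_1^2$ elsewhere.

- The correction $Y_i$ is a linear combination of fixed ridge terms of two kinds. For each $a\in I_i$ and each value $\xi$ of $Z_a^s-Z^s_{a^+}$, there is a term $\chi_{a,\xi}(Z_a-Z_{a^+})$. Here $\chi_{a,\xi}(v)=v-\xi$ near $\xi$, and $\chi_{a,\xi}$ vanishes near the other values. For each $s$, there is a term $\chi_s(Z_{b_n}-Z_{\bar b_n})$. Here $\chi_s=1$ near $Z^s_{b_n}$, and $\chi_s$ vanishes near the other values.

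The parameters will be chosen in the order $M,\Lambda,\eta,K,m,\varepsilon$. We write $o(1)$ for a quantity that can be made arbitrarily small by taking $\eta$ small, and then $m$ large and $\varepsilon$ small. All such estimates are uniform when the coefficients of $Y_i$ are bounded.

By (3), principal $i$'s payoff is a constant plus $\eta^2\Pi_i$, where

$$\Pi_i(z)=\eta^{-2}\Big(\hat G_{\sigma_i}(\eta Z)+\tfrac12\sum_{j\ne i}\gamma_{ij}-\eta z_i\cdot\nabla W(\eta Z)\Big).$$

On $\mathcal B$, Lemmas 2 and 3 give

$$\Pi_i(z)=\eta^{-1}L_i(z)-\tfrac12\sum_{j\ne i}\gamma_{ij}Z_{a_j}^2-z_i\cdot HZ+F_i(Z)+e_i(z), \tag{6}$$
$$L_i(z)=\sum_{a\in I_i}w_a(1+\eta Z_{\bar a})^2\,\psi\Big(\frac{Z_a-Z_{\bar a}}{1+\eta Z_{\bar a}}\Big)-\sum_{j\ne i}\gamma_{ij}Z_{a_j}-w\cdot z_i .$$

Both $e_i$ and $\nabla e_i$ are $o(1)$ in Lipschitz norm. To see this, consider the three sources of error.

- Replacing $\hat G$ by $G$ is covered by Lemma 3(a), since $\eta$ is fixed first.
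- Each term $(1+\eta Z_{a'})^2\chi\big((Z_a-Z_{a'})/(1+\eta Z_{a'})\big)$ tends to $\chi(Z_a-Z_{a'})$ in $C^2$.
- The remainder $\eta^{-1}(\nabla W(\eta Z)-w)-HZ$ and its derivative are $O(\eta)$ in Lipschitz norm, by Lemma 3(b).

The next lemma removes all error at the canonical profiles.

**Lemma 4.** *The coefficients of $Y_i$ can be chosen, as affine functions of $u_i$, so that*

$$\Pi_i(z^s)=u_i(s),\qquad \frac{\partial\Pi_i}{\partial z_i(a)}(z^s)=0\qquad\text{for all }s\text{ and }a\in I_i. \tag{7}$$

*They are bounded by a constant independent of $M$, $\Lambda$ and $u_i$, once the $o(1)$ terms are small enough.*

**Proof of Lemma 4:** By Lemma 3(c) and $(*)$, the derivative in (7) depends on $s$ only through $\xi=Z^s_a-Z^s_{a^+}$. This is exactly true for every weight. So (7) consists of one equation for each pair $(a,\xi)$ and one for each $s$. It is a square linear system in the coefficients of $Y_i$.

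Up to $o(1)$, its matrix is obtained by evaluating the ridge terms themselves. The term $\chi_s$ contributes one to equation $s$ and nothing to the others. The term $\chi_{a,\xi}$ contributes one to equation $(a,\xi)$, and otherwise affects only equations indexed by $a^+$. When $I_i$ is ordered by succession, this fixed matrix is triangular with unit diagonal. The true matrix therefore has a bounded inverse.

It remains to bound the right-hand side. The definition of $\gamma_{ij}$ gives $L_i(z^s)=0$. The derivatives of $L_i$ in the coordinates $z_i(a)$, $a\in I_i$, also vanish at $z^s$. The terms involving $M$ and $\Lambda$ vanish there, together with their gradients. Apart from $Y_i$, what remains in (6) is bounded independently of $M$ and $\Lambda$, up to $o(1)$, and so is its gradient. $\square$

With these coefficients, $\sup|\sigma_i|$ has a bound independent of $m$, $\varepsilon$ and $u_i$. We can therefore fix $K$ after $\eta$ and before $m$. No parameter below depends on $u$, so the same agent and canonical tariffs serve all games. The weight $\sigma_i$ and the constant in (3) are affine in $u_i$. The first equality in (7) now gives part (1) of the theorem.

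**Necessity.** Call a distribution $\mu$ of tariff profiles **admissible** if each principal either almost surely uses a canonical tariff or has no profitable deviation rule. Every correlated equilibrium is admissible. We show that under any admissible $\mu$, all tariffs are almost surely canonical.

Each step gives the principals deviation rules that leave canonical tariffs unchanged. The expected gain from applying such a rule unilaterally is nonpositive. Hence, if the sum of these gains is almost surely nonnegative, it is almost surely zero.

*Step 1: bids are bounded.* Replace $t_i$ with $\min\{t_i,S_i\}$. A type whose choice gave principal $i$ a nonnegative margin keeps that choice, at the same margin. Every other type gave her a negative margin and now gives her a nonnegative one. Thus, almost surely, she pays at most $2K$ to almost every type.

By continuity at $\theta=0$, where $f_\varepsilon$ is positive, that type's utility is at most $\max_a\beta_a+2nK$. Every action gives him nonnegative utility before payments. The total bid on every action, chosen or not, is therefore at most $(2n+1)K$. This fixes the bounded set on which we use (5) and Lemma 3(d).

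*Step 2: there are no outer bids.* Let $\delta>0$ be principal $i$'s largest outer bid, and let her withdraw all her outer bids. In this step, constants may depend on $m$ and $K$ but not on $\varepsilon$.

Since bids are bounded, each outer action is chosen, before and after the withdrawal, on a fixed cone with a bounded part removed. This set has mass at least $c'\varepsilon^{-2}$, so she saves at least $c'\delta\varepsilon^{-2}$. Types who change their choice lie in finitely many strips of width $O(\delta)$, with total mass $O(\delta/\varepsilon)$. She loses a bounded amount on each of them and nothing on the rest. For small $\varepsilon$, her gain is strictly positive. Hence outer bids vanish almost surely, and (3) applies.

*Step 3: inner bids are small.* Let each principal with $\|x_i\|>C_0\eta$ withdraw all her bids. By (5) and the sign of part (iii), her gain is at least

$$x_i\cdot\nabla W(X)-2C_*\eta(1+\|X\|)^2 .$$

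If $\|X\|\le\delta_0$, this is at least $c\|x_i\|-8C_*\eta>0$. If $\|X\|>\delta_0$, Lemma 3(d) shows that the gains of these principals sum to at least

$$\big(c-nCC_0\eta-2nC_*\eta\big)(1+\|X\|)^2,$$

which is positive for small $\eta$. Hence $z\in\mathcal B$ almost surely, and (6) applies.

*Step 4: each tariff identifies a strategy.* For $a\notin I_i$, monotonicity of $\psi$ gives $\partial L_i/\partial z_i(a)\le-c+O(\eta)$. The other terms of (6) have gradients bounded independently of $\eta$. For small $\eta$, withdrawing bids outside $I_i$ is therefore strictly profitable, and such bids vanish almost surely. In particular, $Z_{\bar a}=0$ for each working action $a$, and $Z_{a_i}=z_i(a_i)$.

If $z_i(a_i)$ is farther than $\delta_1$ from every $p_i(s_i)$, move it to one of these numbers. The term $L_i$ does not fall, because $\psi(v)-v\le0$ for $v\ge0$, with equality on $[0,1]$. The term $\Lambda\Phi_i$ rises by at least $\Lambda\delta_1^2$. The remaining terms change by $O(1+M)$. We choose $\Lambda\ge M$ so large that the move is strictly profitable. Almost surely, then, each $z_i$ identifies a unique $s_i$ with $|z_i(a_i)-p_i(s_i)|\le\delta_1$.

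*Step 5: tariffs are exactly canonical.* The penalty $Q$ disciplines only total bids. We must also rule out other ways of dividing the bids on shared actions, and the term $z_i\cdot HZ$ does this.

For the profile $s$ just identified, put $d_i=z_i-z_i^s$ and $D=\sum_id_i$. Let $\nabla_i$ denote the gradient in $z_i$. Since $d_i$ vanishes outside $I_i$, equation (7) gives $d_i\cdot\nabla_i\Pi_i(z^s)=0$. Subtracting this quantity and using (6), we obtain

$$\begin{aligned}
\sum_id_i\cdot\nabla_i\Pi_i(z)={}&\eta^{-1}\sum_aw_a\big(\psi'(Z_a)-\psi'(Z_a^s)\big)D_a-D\cdot HD-\sum_id_i\cdot Hd_i\\
&-2MQ(D)-2\Lambda\sum_iD_{a_i}^2\\
&+\sum_id_i\cdot\big(\nabla Y_i(Z)-\nabla Y_i(Z^s)\big)+o(1)\sum_i|d_i|^2 .
\end{aligned}$$

The first sum is nonpositive because $\psi$ is concave. The quadratic form $Q(D)+\sum_iD_{a_i}^2$ is positive definite on the working coordinates, and $D$ vanishes on the others. Lemma 4 bounds the second derivatives of $Y_i$. Thus, with $c_1,C_1>0$ independent of $M$ and $\Lambda$,

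$$\sum_id_i\cdot\nabla_i\Pi_i(z)\le-(c-o(1))\sum_i|d_i|^2-c_1M|D|^2+C_1|D|\sum_i|d_i| .$$

The last term is at most $\frac c4\sum_i|d_i|^2+\frac{nC_1^2}{c}|D|^2$. Choosing $M\ge nC_1^2/(cc_1)$ gives

$$\sum_id_i\cdot\nabla_i\Pi_i(z)\le-\frac c2\sum_i|d_i|^2. \tag{8}$$

For $0<h<1$, the rule $z_i\mapsto z_i-hd_i$ is feasible, depends only on $z_i$, and fixes canonical tariffs. Divide its expected gain by $h$ and let $h\to0$. Dominated convergence gives $\mathbb E_\mu[d_i\cdot\nabla_i\Pi_i]\ge0$. With (8), this forces every $d_i$ to vanish almost surely.

Every correlated equilibrium of (M) is therefore supported on canonical profiles. Deviations between canonical tariffs have the payoffs of $\Gamma$, by part (1). So it is the image of a correlated equilibrium of $\Gamma$.

**Sufficiency.** Take a correlated equilibrium of $\Gamma$, a player $i$, and a strategy $s_i$ that has positive probability. Let $\nu$ be the distribution of the rivals' canonical tariffs conditional on $s_i$.

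Principal $i$ has a best reply $t_i^*$ to $\nu$. Indeed, her payoff is continuous, and the comparison in Step 1 lets her restrict attention to the compact set $0\le t_i\le S_i$. The product of the point mass at $t_i^*$ with $\nu$ is admissible, so $t_i^*$ is canonical. By part (1), no canonical tariff does better against $\nu$ than $\tau_i(s_i)$. Hence $\tau_i(s_i)$ is a best reply among all tariffs, and the image distribution is a correlated equilibrium of (M).

Because the maps $\tau_i$ are one-to-one, product measures correspond to product measures and point masses to point masses. This completes part (2).

**Dimension one.** Let $\theta$ be uniform on $[0,1]$, and consider any auction with two principals. Label the actions so that $g_0<\dots<g_J$. Fix $t_2$ and put $B_l=S_0(l)+t_2(l)$.

A tariff $t_1$ induces cutoffs $0=y_0\le y_1\le\dots\le y_{J+1}=1$, with action $l$ chosen on $(y_l,y_{l+1})$. Let $U$ be the agent's resulting utility, and put $P_l=\min_{\theta\in[0,1]}(U(\theta)-\theta g_l)$. Then $P_l\ge B_l+t_1(l)$, with equality for actions that are chosen. The minimum is attained throughout $[y_l,y_{l+1}]$, so

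$$P_l=P_0-\sum_{k=1}^l(g_k-g_{k-1})y_k\ \ge\ B_l\qquad\text{for all }l .$$

Conversely, any ordered cutoffs and any $P_0$ satisfying these linear constraints are implemented by $t_1=P-B$. Principal 1's payoff is

$$\sum_{l=0}^J(y_{l+1}-y_l)\big(S_1(l)+B_l\big)-P_0+\sum_{k=1}^J(g_k-g_{k-1})\,y_k(1-y_k).$$

This is linear in $P_0$ and strictly concave in the cutoffs. All her best replies to $t_2$ therefore induce the same cutoffs, and so give principal 2 the same payoff.

Now take $E_1=E_2=\{0,1\}$, $u_1\equiv0$ and $u_2(s)=s_1$. Every profile is an equilibrium. Part (2) would make both $\tau_1(0)$ and $\tau_1(1)$ best replies to $\tau_2(0)$, while part (1) would give principal 2 different payoffs from them. This is a contradiction. $\square$
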